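# A Telescoping Proof of the Convergence Rate of Maximum Margin Multiple Instance Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximum Margin Multiple Instance Clustering (M³IC) solves a sequence of convex problems by the *Cutting Plane* method. Its main guarantee states that each run takes at most $\max\{2/\epsilon,\,8CR^2/\epsilon^2\}$ steps. Earlier proofs of this bound show that every step raises the objective by a fixed amount, using either a line search in the dual or a case analysis of the active constraints. This paper shows that no such estimate is needed. When the violations of the added constraints are summed, the slack variable telescopes, and the Cauchy–Schwarz inequality bounds the total violation in $N$ steps by $1+R\sqrt{2CN}$. The theorem follows with its original constants.

**Index Terms**—Multiple Instance Clustering, Maximum Margin, Cutting Plane, Convergence Rate

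## 1 INTRODUCTION

In multiple instance learning, an object is described by a *bag* of feature vectors, called *instances*. An image may be a bag of regions, and a document a bag of passages. *Multiple Instance Clustering* asks for a partition of unlabeled bags, although only a few instances in each bag may be relevant.

Zhang, Wang, Si and Li [1] formulated this task as a maximum margin problem. Their algorithm, M³IC-MBM, has two loops. The outer loop, the *Constrained Concave-Convex Procedure (CCCP)*, linearizes the non-convex constraints. The inner loop applies the Cutting Plane method [2] to the resulting program, which has one slack variable and exponentially many constraints. Their main theorem [1, Theorem 5] bounds the length of the inner loop independently of the number of bags.

This paper gives a simpler proof of that theorem. It uses two facts about consecutive iterates: the new iterate satisfies the new constraint, and the old iterate minimizes the objective over a convex set containing the new one. Both facts are known. The contribution is to sum them separately over the whole run, which removes the longest part of the earlier proofs. The argument is self-contained.

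## 2 RELATED WORKS

### 2.1 Dual Analysis

The bound $\max\{2/\epsilon,8CR^2/\epsilon^2\}$ is due to Joachims [3], who proved it for linear SVMs by the technique of Tsochantaridis et al. [4]. A line search in the dual shows that each new constraint raises the optimal value by at least $\min\{C\epsilon/2,\epsilon^2/(8R^2)\}$. In [1], this argument is extended to cluster balance constraints. Finer dual analyses [5], [6] obtain $O(1/\epsilon)$ iterations when a most violated constraint is always added.

### 2.2 Primal Analysis

Without a slack variable, a short primal argument is available. The iterates are minimum norm points of nested convex sets, so their squared norms grow at every step. Li and Long [7] used this idea for online maximum margin learning.

The closest work is that of Chung, Cohen, Sompolinsky and Lee [8, Section 3.3]. They treat a soft margin problem in the primal and recover the same increase per step as the dual analysis. Versions of both one-step inequalities used below, (6) and (7), appear in their proof.

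### 2.3 Bundle Methods

The inner loop also resembles a sequence of null steps of a proximal bundle method. Liang and Monteiro [9] and Liang and Chen [10] analyze such sequences, with a stopping test based on the best objective value found so far. Inequality (7) is standard in this literature as well [10, Lemma 3.1].

## 3 THE PROPOSED PROOF

### 3.1 Problem Statement

There are $n$ bags and $k\ge2$ clusters. Bag $i$ has instances $\mathbf B_{i1},\dots,\mathbf B_{in_i}\in\mathbb R^d$. The vector $\mathbf B_{ij(p)}\in\mathbb R^{kd}$ has $\mathbf B_{ij}$ in its $p$-th block and zeros elsewhere. The parameters are $C>0$, $l\ge0$ and the precision $\epsilon>0$, written $\epsilon_2$ in [1]. Let

$$R^2=\frac{k}{k-1}\max_{i,j}\|\mathbf B_{ij}\|^2 .$$

A CCCP iteration selects an instance $j_i$ and a cluster $u_i$ for each bag, and fixes the subgradients

$$\mathbf g_i=\frac{k}{k-1}\Big(\mathbf B_{ij_i(u_i)}-\frac1k\sum_{p=1}^k\mathbf B_{ij_i(p)}\Big).\tag{1}$$

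The balance constraints define the set

$$W=\Big\{\mathbf w:\ \Big|\sum_{i=1}^n\sum_{j=1}^{n_i}\frac1{n_i}\mathbf w^T(\mathbf B_{ij(p)}-\mathbf B_{ij(q)})\Big|\le l\ \text{ for all }p,q\Big\},$$

which is closed, convex and contains $\mathbf 0$. The Cutting Plane iteration of [1, Table 1] makes the following passes, for $s=0,1,2,\dots$

1. Let $(\mathbf w_s,\xi_s)$ minimize $J(\mathbf w,\xi)=\frac12\|\mathbf w\|^2+C\xi$ over
$$K_s=\{(\mathbf w,\xi):\ \mathbf w\in W,\ \xi\ge0,\ \mathbf w^T\mathbf x_r+\xi\ge b_r\ \text{ for }0\le r<s\}.$$
2. Set $c_{si}=1$ if $\mathbf w_s^T\mathbf g_i\le1$, and $c_{si}=0$ otherwise. The next constraint is given by
$$\mathbf x_s=\frac1n\sum_{i=1}^nc_{si}\mathbf g_i,\qquad b_s=\frac1n\sum_{i=1}^nc_{si}.\tag{2}$$
3. Compute its *violation*
$$v_s=b_s-\mathbf w_s^T\mathbf x_s-\xi_s.\tag{3}$$
Stop if $v_s<\epsilon$. Otherwise go on to pass $s+1$.

A *step* is a move from one pass to the next: a constraint is added and the program is solved again. This is the quantity counted in [1, Appendix B]. Proposition 2 covers the convention in which the initial pass is counted too.

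### 3.2 Motivation

A violated constraint can be repaired by raising $\xi$ or by moving $\mathbf w$. Earlier proofs determine how these two repairs trade off within a single step. Over the whole run, however, each has its own budget. The net rise of $\xi$ is at most $1$, however often it goes up and down. The squared movements of $\mathbf w$ sum to at most $2C$. These two budgets give the two terms of the bound.

### 3.3 Formulation

We first record two elementary bounds. By (1), one block of $\mathbf g_i$ equals $\mathbf B_{ij_i}$ and the other $k-1$ blocks equal $-\mathbf B_{ij_i}/(k-1)$. Hence $\|\mathbf g_i\|^2=\frac k{k-1}\|\mathbf B_{ij_i}\|^2\le R^2$. (At a tie, any other subgradient is a convex combination of such vectors and also has norm at most $R$.) So (2) gives

$$\|\mathbf x_s\|\le R,\qquad b_s\le1.\tag{4}$$

Every $K_s$ therefore contains $(\mathbf 0,1)$. Since $K_s$ is closed and $J$ has bounded sublevel sets on it, the minimum $J_s=J(\mathbf w_s,\xi_s)$ is attained, and

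$$0\le J_s\le C,\qquad\text{so that}\qquad 0\le\xi_s\le1.\tag{5}$$

### 3.4 Convergence Rate

The following is Theorem 5 of [1]. The symbol "max" is missing from the statement there, but appears at the end of its proof.

**Theorem 1:** The Cutting Plane iteration takes at most $\max\{2/\epsilon,\ 8CR^2/\epsilon^2\}$ steps.

*Proof:* Suppose that at least $N\ge1$ steps are taken, so that $v_s\ge\epsilon$ for $0\le s<N$. For these $s$, write $\Delta_s=\mathbf w_{s+1}-\mathbf w_s$.

The new iterate satisfies the new constraint, that is, $b_s\le\mathbf w_{s+1}^T\mathbf x_s+\xi_{s+1}$. By (3) and (4),

$$v_s\le\xi_{s+1}-\xi_s+R\|\Delta_s\|.\tag{6}$$

The segment from the old iterate to the new one lies in the convex set $K_s$, on which the old iterate minimizes $J$. The initial derivative of $J$ along this segment is therefore nonnegative. This derivative is the bracket in

$$J_{s+1}-J_s=\big[\mathbf w_s^T\Delta_s+C(\xi_{s+1}-\xi_s)\big]+\tfrac12\|\Delta_s\|^2\ \ge\ \tfrac12\|\Delta_s\|^2.\tag{7}$$

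Summing (7) and using (5) gives $\sum_{s<N}\|\Delta_s\|^2\le2C$. Now sum (6), and apply (5) and the Cauchy–Schwarz inequality:

$$N\epsilon\ \le\ \sum_{s<N}v_s\ \le\ \xi_N-\xi_0+R\sum_{s<N}\|\Delta_s\|\ \le\ 1+R\sqrt{2CN}.\tag{8}$$

One of the two terms on the right is at least $N\epsilon/2$. Hence $N\le2/\epsilon$ or $N\le8CR^2/\epsilon^2$. ∎

### 3.5 Discussion

#### 3.5.1 Properties

The proof uses the selection rule only through (4). It therefore applies when any constraint violated by at least $\epsilon$ is added, whether or not it is a most violated one. Likewise, $W$ may be any closed convex set containing $\mathbf 0$.

For the rule in Section 3.1, the first violation equals $1$ and cancels the constant in (8). This improves the leading coefficient from $8$ to $2$, which leaves room to count the initial pass.

**Proposition 2:** The total number $N$ of steps satisfies $N<2+2CR^2/\epsilon^2$. If $\epsilon\le2$, the number $N+1$ of passes is also at most $\max\{2/\epsilon,8CR^2/\epsilon^2\}$.

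*Proof:* See Appendix A.

The restriction on $\epsilon$ only excludes a degenerate case. For $\epsilon>2$ the iteration stops in its initial pass, while the maximum can be smaller than $1$.

#### 3.5.2 Relationship with Prior Work

The proof in [1] derives the dual program, including multipliers for the balance constraints. It then constructs a feasible ascent direction, bounds the slope in that direction by the KKT conditions, bounds the curvature, and invokes a line search result from [4]. None of these steps occurs above.

The primal proof in [8] starts from the optimality condition behind (7). It also proves that the new constraint is active at the new iterate, and proves a lower bound for a quadratic in one variable. It then separates cases according to the sign of the change in slack and the presence of active old constraints, and builds two further feasible directions. These cases arise even with a single slack variable. Here all of this is replaced by the line (8). The replacement relies on every constraint sharing one slack variable, as in M³IC-MBM, whereas [8] also covers several.

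The bundle analysis in [10] combines (7) with a bound on the linearization error [10, Lemma 3.2], and then solves a recursion for the optimality gap. In the present notation, the analogue of that lemma is $v_{s+1}\le2R\|\Delta_s\|$, which also leads quickly to a bound of order $CR^2/\epsilon^2$. However, it requires the additional fact that each selected constraint is a most violated one [1, Theorem 3], and it compares two constraints at two points. Inequality (6) needs only feasibility. The methods of [5], [6], [9], [10] use this additional information to obtain better rates in $\epsilon$, and no improvement on those rates is claimed here.

Finally, inequalities of the form $N\le a+b\sqrt N$, such as (8), are familiar from Perceptron mistake bounds for non-separable data [11]. The slack variable plays the role of the comparator's loss in those bounds.

## 4 CONCLUSIONS

The convergence theorem for M³IC-MBM follows from one feasibility inequality and one optimality inequality, each summed over the run. The term $2/\epsilon$ accounts for the net rise of the slack, and the term $8CR^2/\epsilon^2$ for the movement of the weight vector. Neither duality nor an analysis of active constraints is required.

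## APPENDIX A: PROOF OF THE REFINED COUNT

**Proposition 2:** The total number $N$ of steps satisfies $N<2+2CR^2/\epsilon^2$. If $\epsilon\le2$, then $N+1\le\max\{2/\epsilon,8CR^2/\epsilon^2\}$.

*Proof:* Both claims are immediate for $N=0$, so let $N\ge1$ and put $A=2CR^2/\epsilon^2$. Since $(\mathbf w_0,\xi_0)=(\mathbf 0,0)$, every $c_{0i}$ equals $1$ and $v_0=1$. In particular, $\epsilon\le1$. By (8),

$$1+(N-1)\epsilon\le\sum_{s<N}v_s\le1+R\sqrt{2CN}.$$

Thus $N-2<(N-1)^2/N\le A$, which is the first claim.

If $A\ge1$, then $N+1<3+A\le4A=8CR^2/\epsilon^2$. If $A<1$, then (5) gives $\mathbf w_1^T\mathbf g_i\le R\sqrt{2C}<\epsilon\le1$ for every $i$. Pass $1$ then selects the same constraint as pass $0$. This constraint is already satisfied, so the iteration stops, and $N+1=2\le2/\epsilon$. ∎
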